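\documentclass[10pt, conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Delay versus Acknowledgements for Bulk Linear Coding over a Finite Field in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sender that forwards a Bernoulli packet stream over a memoryless erasure channel. It serves one bulk of packets at a time by linear coding, and its only feedback is an instantaneous acknowledgement of each decoded bulk. For a fixed finite field and a fixed positive erasure probability, we determine the optimal tradeoff between the sender's mean delay and the number of acknowledgements as the load approaches capacity. The optimum is over all adaptive choices of bulk size and all linear codes over the field. Over an infinite field, a vanishing fraction of acknowledgements suffices to match the delay of retransmission asymptotically. Over a finite field the delay is then larger by at least a factor $\gamma^*>1$, which we characterize exactly and which approaches $1$ only as the inverse square root of the field size.
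\end{abstract}

\section{Introduction}
Consider a sender that must forward a random stream of packets over a lossy link. It can repeat each packet until that packet is acknowledged. Alternatively, it can group the packets into \emph{bulks} and send linear combinations until a whole bulk is acknowledged. Retransmission has the smaller delay, while coding needs fewer acknowledgements.

Ravanbakhsh, Barbero and Ytrehus \cite{RBY} compared the two in the queueing model of Shrader and Ephremides \cite{SE}. For random coding over an infinite field with maximum bulk size $K$, they found that the ratio of the delays tends to $1$ as the load approaches capacity. Thus all but a fraction $1/K$ of the acknowledgements can be saved at no first-order cost.

Over a finite field, the same protocol with $K\geq2$ saturates below capacity. But the sender could adapt the bulk size to the load and to the queue, wait for more packets, send some packets uncoded, or use a better code than a random one. We ask what the least delay is that such a sender can achieve with a given number of acknowledgements.

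\subsection{Contributions of this work}
We answer this question in heavy traffic. Fix the channel success probability $q\in(0,1)$ and a field $\F$ with $Q$ elements, and put
\begin{equation}\label{eq:theta}
c=\sum_{i\geq1}\frac{1}{Q^i-1},\qquad \theta=\frac{c}{1-q}.
\end{equation}
Allow $\beta$ acknowledgements per packet, and let the arrival rate $\lambda$ increase to $q$. Theorem~\ref{th:main} gives the limit of the least delay of a bulk protocol, divided by the delay of retransmission, in three regimes.
\begin{itemize}
\item For fixed $\beta\in(0,1)$, the limit rises from $1$ to a constant $\gamma^*=\gamma^*(\theta)$ as $\beta$ decreases.
\item If $\beta\to0$ but $\beta\geq(q-\lambda)/(qc)$, the limit is exactly $\gamma^*$.
\item If $\beta$ is a fixed fraction $\alpha<1$ of $(q-\lambda)/(qc)$, the limit rises from $\gamma^*$ to infinity as $\alpha$ decreases.
\end{itemize}
All three limits, and protocols that approach them, come from one first-order differential equation. Corollary~\ref{co:bounds} shows that $1+\frac32\theta\leq\gamma^*\leq\frac32+\frac32\theta$, and that $\gamma^*-1\sim\sqrt{\pi\theta/2}$ as $\theta\to0$.

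\subsection{Related work}
The closest papers are \cite{RBY,SE} and the work of Lucani, M\'edard and Stojanovic \cite{LMS}, who numerically optimize a minimum and a maximum bulk size for a half-duplex link. Inoue \cite{Inoue} bounds the delay of a batch server with affine service times that always takes the whole queue. These papers analyze particular families of protocols. We know of no earlier lower bound that is asymptotically tight over all bulk selection rules and codes. Block-wise feedback for streaming is studied in \cite{JKW}, and the transmission of a single bulk with stop feedback in \cite{Dev,YW}.

Several of our tools are borrowed. Counting degrees of freedom instead of packets follows \cite{SSM}. A loss per bulk resembles a setup time, and it is known from polling systems that setups act in heavy traffic as a drift inversely proportional to the cycle length \cite{CPR,RW}. Our differential equation is the Bellman equation of a drift control problem, in the spirit of \cite{RW,AHS}. We use its solutions as test functions in a drift argument of the kind developed in \cite{ES}.

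\subsection{Outline}
Section~\ref{sec:bg} describes the model and the prior results that we need. Section~\ref{sec:nr} constructs the selection rules and proves the matching bounds. Section~\ref{sec:sum} discusses consequences and limitations.

\section{Background}\label{sec:bg}
\subsection{Notation and model description}
The source and the channel are those of \cite{RBY,SE}.
\begin{enumerate}
\item Time is slotted. The sender has an unlimited buffer, initially empty, which holds $N_t$ packets at the start of slot $t$.
\item In slot $t$ a packet arrives ($a_t=1$) with probability $\lambda<q$. It is available from the next slot.
\item The channel succeeds in slot $t$ ($C_t=1$) with probability $q$. All the indicators $a_t,C_t$ are independent.
\item Acknowledgements are reliable and instantaneous.
\end{enumerate}

\subsubsection*{Extension to the model in \cite{RBY}}
A \emph{bulk protocol} works as follows. At a \emph{selection moment}, that is, whenever no bulk is in service, the sender either waits for one slot, or chooses $k\geq1$ of its packets and a \emph{code} $v_1,v_2,\ldots\in\F^k$. These choices may be random and may depend on $\lambda$ and on the entire past. In the $i$-th slot of the bulk, the sender transmits the combination with coefficient vector $v_i$. When the received vectors span $\F^k$, the receiver sends one acknowledgement and the $k$ packets leave the buffer.

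The sender's mean delay (in the form given by Little's law) and the number of acknowledgements per packet are
\[
D=\limsup_{T\to\infty}\frac{\sum_{t<T}E[N_t]}{\lambda T},\qquad
A=\limsup_{T\to\infty}\frac{E[M_T]}{\lambda T},
\]
where $M_T$ counts the bulks started before time $T$. We study
\[
D^*(\lambda,\beta)=\inf\{D:\ \mbox{bulk protocols with }A\leq\beta\}.
\]
Throughout,
\[
\delta=q-\lambda,\qquad \eta=\frac{\delta}{\lambda(1-\lambda)}.
\]

\subsection{Prior work}
\subsubsection{Basic retransmission}
Here $N_t$ is a birth and death chain, with stationary law
\begin{equation}\label{eq:geo}
\Pr\{N>j\}=(\lambda/q)(1-\eta\lambda/q)^j,\qquad j\geq0.
\end{equation}
Its delay is $D_{RE}=(1-\lambda)/\delta$, as in \cite{RBY}. For any protocol, $D/D_{RE}$ is therefore the long-run mean of $\eta N_t$.

\subsubsection{Random linear coding}
Over an infinite field, with maximum bulk size $K$, the coupling in \cite[Lemma 3]{RBY} shows that the buffer exceeds that of retransmission by fewer than $K$ packets. So $D/D_{RE}\to1$, even if $K\to\infty$ with $K\eta\to0$, in which case $A\to0$.\footnote{The second term of the delay formula in \cite[Theorem 1]{RBY} should be divided by the mean bulk size. This does not affect the limit, and we do not use the formula.}

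Over $\F$, call a reception \emph{redundant} if it does not increase the receiver's rank, and let $G$ count the redundant receptions in a bulk of size $k$. For independent uniform $v_i$ it is standard that
\begin{equation}\label{eq:rand}
\Pr\{G\leq j\}=\prod_{i=j+1}^{j+k}(1-Q^{-i}),\quad E[G]=\sum_{i=1}^k\frac1{Q^i-1}.
\end{equation}

\subsubsection{Linear independence}
We use the following result \cite[Corollary 4.1]{Kov}. See \cite{EIL,PWW} for earlier forms.
\begin{lemma}\label{lem:ind}
Let $0\leq j<s$. For any distribution on $\F^s$, the probability that $s-j$ independent samples are linearly independent is at most $\prod_{i=0}^{s-j-1}(Q^s-Q^i)/(Q^s-1)$.
\end{lemma}

\section{New results}\label{sec:nr}
We first explain the idea informally. Measure the queue length $x$ and the bulk size $u$ in units of $1/\eta$ packets. A bulk keeps on average $u/2$ units in the buffer that retransmission would have released. It also causes about $c$ redundant receptions, which add a drift $\theta/u$ to the queue. If a unit of drift costs $y>0$, the best compromise costs
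\[
h(x,y)=\min_{0<u\leq x}\Big(\frac u2+\frac{\theta y}{u}\Big).
\]
The minimizer is $\min\{x,\sqrt{2\theta y}\}$. Thus $h=x/2+\theta y/x$ if $2\theta y\geq x^2$, and $h=\sqrt{2\theta y}$ otherwise; this is a $C^1$ function. The equation that governs the problem is
\begin{equation}\label{eq:ode}
w'(x)=w(x)-x+\gamma-h(x,w(x)),
\end{equation}
where $\gamma$ is a parameter.

\subsection{Two families of selection rules}
\begin{lemma}\label{lem:one}
There is a $\gamma^*\in(1+\theta,\frac32(1+\theta)]$ with the following properties.
\begin{enumerate}
\item For $1+\theta<\gamma<\gamma^*$, equation (\ref{eq:ode}) has a solution $w\in C^2[0,b]$ with $w(0)=0$, $w'(0)=\gamma/(1+\theta)$, $w''<0$ and $w'(b)=1$. Both $w$ and $b$ are continuous in $\gamma$. Also $b\to0$ as $\gamma\downarrow1+\theta$, and $b\to\infty$ as $\gamma\uparrow\gamma^*$.
\item For $\gamma=\gamma^*$, it has a concave solution $w_*$ on $[0,\infty)$ with $w_*(0)=0$ and $1<w_*'\leq\gamma^*/(1+\theta)$.
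\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=\gamma/(1+\theta)\in(1,\frac32]$. The series
\[
w(x)=rx-\Big(\frac32-r\Big)\sum_{j\geq1}\frac{x^{j+1}}{(\theta+2)\cdots(\theta+j+1)}
\]
is concave for $x\geq0$ and solves $w'=w-\frac32x+\gamma-\theta w/x$. Use it up to the unique $x_0>0$ with $2\theta w(x_0)=x_0^2$. From there, continue by $w'=w-x+\gamma-\sqrt{2\theta w}$ as long as $w>0$. The resulting function is $C^2$ and depends continuously on $\gamma$. It solves (\ref{eq:ode}) on every initial interval on which it is concave, since $2\theta w/x-x$ decreases there.

Let $b\leq\infty$ be the first point where $w'=1$. For $x\geq x_0$, with $u=\sqrt{2\theta w}$,
\[
w''=\Big(1-\frac\theta u\Big)w'-1,\quad
w'''=\Big(1-\frac\theta u\Big)w''+\frac{\theta^2w'^2}{u^3}.
\]
So if $w''\geq0$ at a point of $[x_0,b)$, it stays nonnegative, and $b=\infty$. This happens for $r=\frac32$, where $w''(x_0)=0$. If $x_0\leq b<\infty$, then $w''(b)=-\theta/u<0$. Hence $b<\infty$ implies $w''<0$ on $[0,b]$. It follows that the set of $\gamma$ with $b<\infty$ is open, and that $b$ is continuous on it.

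On $[0,x_0]$ we have $w'\leq r-(3-2r)x/(\theta+2)$. As $r\downarrow1$, the point $x_0$ stays away from $0$, so $b\to0$. Define $\gamma^*$ as the least $\gamma>1+\theta$ with $b=\infty$. By continuous dependence, $b\to\infty$ as $\gamma\uparrow\gamma^*$, and $w_*$ is a limit of concave functions.
\end{proof}

From now on, $\gamma^*$ and the solutions are those just constructed.

\begin{lemma}\label{lem:two}
For every real $\gamma<\gamma^*$, equation (\ref{eq:ode}) has a solution $w>w_*$ on $(0,\infty)$ that equals $w_*(x+\gamma^*-\gamma)$ for large $x$. Its derivative has a largest zero $\ell>0$, where $w''(\ell)>0$ and $2\theta w(\ell)>\ell^2$. Both $w$ and $\ell$ are continuous in $\gamma$. As $\gamma\uparrow\gamma^*$, $\ell\to0$ and $w(\ell)$ stays bounded.
\end{lemma}
\begin{proof}
Put $\sigma=\gamma^*-\gamma$. Since $w_*$ grows linearly, $w_*(x+\sigma)$ lies for large $x$ in the region where $h$ does not depend on $x$, and so solves (\ref{eq:ode}). Continue this solution to the left. The difference $w-w_*$ is positive for large $x$ and has derivative $-\sigma$ at any zero, so it has no zero. The right side of (\ref{eq:ode}) grows at most linearly in $w$, so the solution extends to $(0,\infty)$.

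For $x\leq2\theta$, both $2\theta w$ and $2\theta w_*$ are at least $x^2$, and
\[
\big(x^\theta e^{-x}(w-w_*)\big)'=-\sigma x^\theta e^{-x}<0.
\]
Hence $w\to\infty$ as $x\downarrow0$. Since $w'>1$ for large $x$, there is a largest zero $\ell$ of $w'$, and $w''(\ell)\geq0$.

If $2\theta w(\ell)\leq\ell^2$, then $w''(\ell)=-1$, which is impossible. So near $\ell$,
\[
w''=(1-\theta/x)w'-\tfrac32+\theta w/x^2.
\]
If $w''(\ell)=0$, this gives $w'''(\ell)=-2\theta w(\ell)/\ell^3<0$, contradicting $w'>0$ on $(\ell,\infty)$. Thus the zero is simple, and $\ell$ is continuous in $\gamma$.

As $\sigma\to0$, $w\to w_*$ in $C^1$ on compact subsets of $(0,\infty)$, and $w'>1$ beyond a fixed point. So $\ell\to0$, and eventually $w(\ell)\leq w(1)$.
\end{proof}

A \emph{rule} is a triple $(\ell,b,u)$ with $0<u(x)\leq x$. It tells the sender to wait if $x\leq\ell$, to code a bulk of size $u(x)$ if $\ell<x\leq b$, and to retransmit a single packet if $x>b$. The two lemmas give two families of rules, indexed by $\gamma$. In both,
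\[
u(x)=\min\{x,\sqrt{2\theta w(x)}\}.
\]
We attach to each rule a function $f$, numbers $\mu$ and $\nu$, and a \emph{price} $m>0$.
\begin{itemize}
\item \emph{Type 1} (Lemma~\ref{lem:one}, part 1): $\ell=0$, $\nu=0$ and $m=\mu=h(b,w(b))$. The function $f$ equals $w$ on $[0,b]$ and continues with slope $1$.
\item \emph{Type 2} (Lemma~\ref{lem:two}): $b=\mu=\infty$ and $m=\nu=w(\ell)$. The function $f$ is $0$ on $[0,\ell]$ and $w-\nu$ on $[\ell,\infty)$.
\end{itemize}
In both cases $f$ is \emph{regular}, by which we mean that it is nonnegative and nondecreasing on $[0,\infty)$, with a bounded Lipschitz derivative. Put
\[
J=\gamma+\nu,\qquad g(x)=x+f'(x)-f(x).
\]

\begin{lemma}\label{lem:ver}
For a rule of either type and all $x>0$,
\begin{equation}\label{eq:sub}
g(x)+\min\{\mu,\,h(x,f(x)+\nu)\}\geq J.
\end{equation}
Moreover, $g+u/2+\theta(f+\nu)/u=J$ for $\ell<x\leq b$, and $g+\mu=J$ for $x\geq b$.
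\end{lemma}
\begin{proof}
The first equality is (\ref{eq:ode}). The second holds since $g$ is constant on $[b,\infty)$.

For type 1, let $H(x)=h(x,f(x))$. On $(0,b]$ we have $H'=w'-1-w''>0$, so $H\leq\mu$. Beyond $b$, as long as $2\theta f\geq x^2$, the function $H=x/2+\theta+\theta(w(b)-b)/x$ is convex, so it keeps increasing. After that, $H=\sqrt{2\theta f}$ increases too. Hence $H\geq\mu$ beyond $b$.

For type 2 and $x\leq\ell$, the left side of (\ref{eq:sub}) is $\frac32x+\theta\nu/x$. This is convex, and at $\ell$ it has value $J$ and derivative $-w''(\ell)<0$.
\end{proof}

Given a rule, let $X$ have the continuous density $p$ on $(\ell,\infty)$ determined by
\[
p'/p=-1+1_{\{x<b\}}\,\theta/u .
\]
Put $U=u(X)$. For our rules $w(x)\geq x$, so $u(x)\geq\min\{x,2\theta\}$ and $p'/p\leq-\frac12$ beyond $2\theta$. For every regular $\varphi$, integration of $(\varphi p)'$ gives
\begin{equation}\label{eq:parts}
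E\Big[\varphi'(X)-\varphi(X)+1_{\{X<b\}}\frac{\theta\varphi(X)}U\Big]=-\varphi(\ell)p(\ell+).
\end{equation}
Define the \emph{cost} $d$ and the \emph{acknowledgement level} $\alpha$ by
\[
d=E\Big[X+1_{\{X<b\}}\frac U2\Big],\quad
\alpha=\begin{cases}\Pr\{X>b\}&\mbox{(type 1)},\\ \theta E[1/U]&\mbox{(type 2)}.\end{cases}
\]

\begin{lemma}\label{lem:dual}
The points $(\alpha,d)$ of the rules of type $i$ form the graph of a convex, strictly decreasing function $\Lambda_i$ on $(0,1)$. Within each type, the prices fill an open interval, $J=d+m\alpha$, and $J$ is a differentiable function of $m$ with derivative $\alpha$. Furthermore,
\begin{gather*}
\Lambda_1(1-)=1,\qquad \Lambda_1(0+)=\gamma^*=\Lambda_2(1-),\\
\Lambda_1(\alpha)\geq1+\theta(1-\alpha),\qquad \Lambda_2(\alpha)\geq3\theta/(2\alpha).
\end{gather*}
\end{lemma}
\begin{proof}
Take two rules of the same type, and mark the quantities of the second with bars. By (\ref{eq:sub}), $\bar J\leq\bar g+u/2+\theta(\bar f+\bar\nu)/u$ on $(\ell,b)$, and $\bar J\leq\bar g+\bar\mu$ beyond $b$. Integrating against $p$ and using (\ref{eq:parts}) gives
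\begin{equation}\label{eq:dual}
\bar J\leq d+\bar m\alpha,
\end{equation}
with equality if the rules coincide. Hence $d=\max(\bar J-\bar m\alpha)$, where the maximum is over all rules of the type. So $d$ is a convex, strictly decreasing function of $\alpha$. Also
\[
(\bar m-m)\bar\alpha\leq\bar J-J\leq(\bar m-m)\alpha .
\]
In particular, $\bar m=m$ forces $\bar J=J$ and so $\bar\gamma=\gamma$. Thus $m$ is a continuous injective function of $\gamma$. Since $\alpha$ is continuous in $\gamma$ by dominated convergence, the claims on $m$ and $J$ follow. It remains to examine the endpoints.

\emph{Type 1.} As $\gamma\downarrow1+\theta$, we have $b\to0$, $\mu\to\theta$ and $\alpha\geq e^{-b}\to1$. So $d\to1$, and (\ref{eq:dual}) gives the lower bound on $\Lambda_1$. As $\gamma\uparrow\gamma^*$, we have $b\to\infty$ and $\alpha\leq e^{-(b-2\theta)/2}\to0$. The formula for $d$ as a maximum gives $\Lambda_1(0+)=\sup\bar J=\gamma^*$.

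\emph{Type 2.} Taking $\varphi=1$ in (\ref{eq:parts}) gives $\alpha=1-p(\ell)\in(0,1)$. Since $p(x)\geq p(\ell)e^{-x}$ and $u(x)\leq x$,
\[
1\geq\alpha\geq\theta p(\ell)\int_\ell^\infty \frac{e^{-x}}x\,dx.
\]
As $\gamma\uparrow\gamma^*$ we have $\ell\to0$, so $\alpha\to1$ and $d=\gamma+\nu(1-\alpha)\to\gamma^*$.

As $\gamma\to-\infty$, equation (\ref{eq:ode}) at $\ell$ gives $\nu\geq-\gamma\to\infty$. The proof of (\ref{eq:dual}) also applies with the density of the rule $(\ell_0,\infty,u(x)=x)$, for any $\ell_0>0$. That rule has a finite cost $d_0$ and level at most $\theta/\ell_0$. Hence $\nu\alpha\leq J\leq d_0+\nu\theta/\ell_0$, and $\alpha\to0$. Finally, $d\geq\frac32E[U]\geq3\theta/(2\alpha)$ by Jensen's inequality.
\end{proof}

\subsection{Redundant receptions of an arbitrary code}
For large bulks, no code has substantially fewer redundant receptions than a random one. This follows by applying Lemma~\ref{lem:ind} to the dual code.

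\begin{lemma}\label{lem:code}
For every $\varepsilon>0$ there are $j_0$ and $k_0$ such that $E[\min\{G,j_0\}]\geq(1-\varepsilon)c$ for every code with $k\geq k_0$. For every code with $k\geq2$, $\Pr\{G\geq1\}\geq q^2(1-q)^{Q^k}$.
\end{lemma}
\begin{proof}
Fix $0\leq j<s$. We have $G\leq j$ exactly when the first $k+j$ received vectors span $\F^k$. Condition on the slot $t+1$ of success number $k+j+1$. The earlier successes form a uniform $(k+j)$-subset $S$ of $\{1,\ldots,t\}$. Since $q<1$, the probability that $t<k+s$ tends to $0$ as $k\to\infty$, and it does not depend on the code.

Assume that $t\geq k+s$ and that $v_1,\ldots,v_t$ span. Take a $(t-k)\times t$ parity-check matrix for the generator matrix with columns $v_1,\ldots,v_t$. The vectors indexed by $S$ span if and only if the $t-k-j$ parity-check columns outside $S$ are independent.

Draw these columns one at a time, and condition on the first $t-k-s$, which we may assume to be independent. Modulo their span, the remaining $k+s$ columns lie in $\F^s$, and the last $s-j$ draws must be independent there. Drawing with replacement changes this probability by at most $s^2/k$. Apply Lemma~\ref{lem:ind}, and let $k\to\infty$ and then $s\to\infty$:
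\[
\limsup_{k\to\infty}\ \sup_{\rm codes}\Pr\{G\leq j\}\leq\prod_{i>j}(1-Q^{-i}).
\]
By (\ref{eq:rand}) and monotone convergence, the sum over $j\geq0$ of $1-\prod_{i>j}(1-Q^{-i})$ is $c$. This proves the first claim.

For the second, two of the first $Q^k+1$ vectors are equal. If they are the first two to be received, the later one is redundant.
\end{proof}

\subsection{Accounting for the delay}
Let $R_t$ be the receiver's rank for the bulk in service, or $0$ if there is none. Put $Y_t=N_t-R_t$ and $X_t=\eta Y_t$. Call slot $t$ \emph{wasted} ($\omega_t=1$) if the sender waits or transmits a vector in the receiver's span, and \emph{useful} ($\omega_t=0$) otherwise. Then $\omega_t$ is determined before $a_t$ and $C_t$ are drawn, and
\[
Y_{t+1}=Y_t+a_t-(1-\omega_t)C_t.
\]
We record three consequences, for protocols whose bulks all end almost surely.

First, taking expectations gives
\begin{equation}\label{eq:waste}
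q\sum_{t<T}E[\omega_t]=\delta T+E[Y_T].
\end{equation}

Second, $Y_{t+1}\geq(Y_t-C_t)^++a_t$. So $Y_t$ dominates the retransmission queue driven by the same arrivals and successes, which is the comparison used in \cite{RBY}. By (\ref{eq:geo}),
\begin{equation}\label{eq:low}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\{X_t<x\}\leq x+\delta/q.
\end{equation}

Third, consider a bulk of size $k$ selected when $X_t=x$, so that $\eta k\leq x$. Condition on the past and on the code. The pairs $(a_t,C_t)$ in its useful slots are independent and have their original law. So the number $\tau$ of useful slots is a sum of $k$ geometric variables, and
\begin{equation}\label{eq:tau}
E[\tau]=\frac kq,\qquad E\Big[\sum_{\rm useful}R_t\Big]=\frac{k(k-1)}{2q}.
\end{equation}
Let $Z$ be the largest absolute partial sum of $a_t-C_t$ over these slots. Doob's inequality and Wald's identity give
\begin{equation}\label{eq:Z}
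\|\tau\|_2=O(k),\qquad\|Z\|_2=O(\sqrt k+\delta k).
\end{equation}
If $L_t$ counts the wasted slots of the bulk before $t$, then throughout the bulk
\begin{equation}\label{eq:loc}
x-\eta Z\leq X_t\leq x+\eta(Z+L_t).
\end{equation}

Below, $\lambda$ is close to $q$. Constants in $O(\cdot)$ depend only on $q$, $Q$, the function $f$ and the numbers attached to it. Terms $o(T)$ refer to $T\to\infty$ for a fixed $\lambda$ and protocol.

\begin{lemma}\label{lem:drift}
Let $f$ be regular, $g=x+f'-f$ and $\Phi(y)=(\eta\delta)^{-1}\int_0^{\eta y}f$. Given the past and the sender's choices, the mean of $\eta N_t+\Phi(Y_{t+1})-\Phi(Y_t)$ is
\begin{align*}
&g(X_t)+\eta R_t+O(\eta)&&\mbox{in a useful slot,}\\
&\eta N_t+\lambda f(X_t)/\delta+O(1)&&\mbox{in a wasted slot.}
\end{align*}
\end{lemma}
\begin{proof}
We have $\Phi'(Y_t)=f(X_t)/\delta$ and $\Phi''(Y_t)=f'(X_t)/(\lambda(1-\lambda))$, and $\Phi''$ has Lipschitz constant $O(\eta)$. In a useful slot, the increment of $Y_t$ has mean $-\delta$ and second moment $2\lambda(1-\lambda)+O(\delta)$. In a wasted slot it has mean $\lambda$. Apply Taylor's formula and $\eta N_t=X_t+\eta R_t$.
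\end{proof}

\subsection{A lower bound for all protocols}
\begin{lemma}\label{lem:lower}
Let $0<\mu<\infty$, $\nu\geq0$ and $J$ be given. Suppose that a bounded regular function $f$ satisfies $f+\nu>0$ and (\ref{eq:sub}) on $(0,\infty)$. Then, uniformly over all bulk protocols as $\lambda\uparrow q$,
\[
D/D_{RE}+(\mu+\theta\nu/\eta)A\geq J-o(1).
\]
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1)$. Take $j_0,k_0$ from Lemma~\ref{lem:code}, and enlarge $k_0$ so that $j_0/\sqrt{k_0}\leq\varepsilon$. Put $x_1=\varepsilon/k_0$, $K=\lceil2\mu/\eta\rceil+1$ and $P=\mu+\theta\nu/\eta$. We take $\eta$ small in terms of $\varepsilon$, $j_0$ and $k_0$.

We may assume that $D<\infty$, so all bulks end. As $Y_t$ rises by at most one per slot, $Y_T^2\leq2\sum_{t\leq T}Y_t$. Hence $E[Y_T]=o(T)$, and $E[\Phi(Y_T)]=o(T)$ because $f$ is bounded. By (\ref{eq:waste}), the mean number of wasted slots before $T$ is $O(\eta)T+o(T)$.

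Replace $g$ by $\min\{g,J\}$. The new $g$ still satisfies (\ref{eq:sub}), takes values in $[J-\mu,J]$, and has some Lipschitz constant $B$. Give each bulk a \emph{score}, consisting of
\begin{itemize}
\item $P/\lambda$ at its start,
\item $g(X_t)+\eta R_t-J$ for each useful slot with $R_t<K$,
\item $\lambda f(X_t)/(q\delta)$ for each of its first $j_0$ redundant receptions, and
\item if $k\leq K$, a bonus $\min\{B\eta L_t,\mu\}$ for each useful slot.
\end{itemize}
The terms omitted from the second and third items are nonnegative. In a bulk with $k\leq K$, each wasted slot is followed on average by at most $K/q$ useful slots. So the bonuses earned before $T$ have mean $O(\eta)T+o(T)$. A wasted slot within a bulk gives a redundant reception with probability $q$. Summing Lemma~\ref{lem:drift} therefore gives
\begin{multline}\label{eq:score}
E\Big[\sum_{t<T}\eta N_t+PM_T/\lambda\Big]-JT\\
\geq E[\mbox{score before }T]-O(\eta)T-o(T).
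\end{multline}
For fixed $\lambda$ the terms of the score are bounded, and so is the mean number of terms that remain in the bulk in service at time $T$. We may thus count every bulk started before $T$ in full. We now bound the conditional mean score of a bulk of size $k$ selected at $x$.

\emph{Case $k=1$.} The mean is at least $\mu/\lambda-\mu/q\geq0$.

\emph{Case $k>K$.} It is at least $(K/q)(\eta(K-1)/2-\mu)\geq0$.

\emph{Case $2\leq k<k_0$.} The useful slots contribute at least $-\mu k_0/q$. If $x\geq x_1$, then $X_t\geq x-\eta k_0\geq x_1/2$ throughout the bulk. By Lemma~\ref{lem:code}, the first and third items then contribute at least $(f(x_1/2)+\nu)/\eta$ times a positive constant that depends on $k_0$. So the mean score is nonnegative for small $\eta$. By (\ref{eq:low}), the bulks with $x<x_1$ together lose at most $O(\varepsilon)T+o(T)$.

\emph{Case $k_0\leq k\leq K$.} Put $u=\eta k\leq x$. By (\ref{eq:loc}), $g(X_t)$ plus the bonus is at least $g(x)-B\eta Z$, and $f(X_t)\geq f(x)-O(\eta)Z$. By (\ref{eq:tau}), (\ref{eq:Z}) and Lemma~\ref{lem:code}, the mean score divided by $k/q$ is at least
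\begin{multline*}
g(x)-J+\frac u2+\frac{(1-\varepsilon)cf(x)}{(1-\lambda)u}+\frac{\theta\nu}u\\
-O\big(\sqrt\eta+j_0/\sqrt k+j_0\delta\big).
\end{multline*}
Since $c/(1-\lambda)\to\theta$, this is at least
\[
g(x)-J+(1-\varepsilon)^2h(x,f(x)+\nu)-O(\varepsilon),
\]
which is at least $-O(\varepsilon)$ by (\ref{eq:sub}). The sum of $k/q$ over these bulks has mean at most $T+K/q$.

Hence the right side of (\ref{eq:score}) is at least $-O(\varepsilon)T-o(T)$. Divide by $T$ and let $T\to\infty$.
\end{proof}

The functions attached to our rules are unbounded, so we need a truncation.

\begin{lemma}\label{lem:trunc}
Take a rule of either type and $\varepsilon>0$. The hypotheses of Lemma~\ref{lem:lower} can be met with the rule's $\nu$, with $J-\varepsilon$ in place of $J$, and with the rule's $\mu$ (type 1) or some finite $\mu$ (type 2).
\end{lemma}
\begin{proof}
Let $M=2\sup f'$ and $z(y)=M\ln(1-\kappa+\kappa e^{y/M})$, where $\kappa>0$ is small. Then $0<z'<1$ and
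\[
z'=1-(1-\kappa)e^{-z/M}\leq\kappa+z/M.
\]
The function $\tilde f=f-z(f)$ is bounded and regular, and it is positive wherever $f$ is. The corresponding $\tilde g$ satisfies
\[
\tilde g\geq g-\kappa M/2+z(f)/2.
\]
Write $h$ and $\tilde h$ for $h(x,f+\nu)$ and $h(x,\tilde f+\nu)$. Fix $x_2\geq2\theta$ with $f(x_2)>2\theta$, and let $\kappa\to0$.

On $(0,x_2]$ we have $\tilde f\geq(1-o(1))f$ uniformly. So $\tilde h\geq(1-o(1))h\geq(1-o(1))(J-g)$, and $g$ is bounded there. On $[x_2,\infty)$, the minimizer in $\tilde h$ is at least $2\theta$, so $h\leq\tilde h+z(f)/2$. In both ranges, $\tilde g+\tilde h\geq J-o(1)$ uniformly.

Finally, $\tilde g+\mu\geq J-\kappa M/2$ for type 1. For type 2, take $\mu=J+\sup\tilde f$.
\end{proof}

\subsection{Protocols that meet the bound}
The \emph{protocol of a rule} acts as follows at a selection moment with $n$ packets, where $x=\eta n$.
\begin{itemize}
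\item If $x\leq\ell$, it waits.
\item If $\ell<x\leq b$, it serves $k=\lceil u(x)/\eta\rceil\leq n$ packets with independent uniform coefficient vectors.
\item If $x>b$, it serves one packet by retransmission.
\end{itemize}

\begin{lemma}\label{lem:upper}
Let $P=\mu$ for a rule of type 1 and $P=\theta\nu/\eta$ for a rule of type 2. The protocol of the rule satisfies
\[
D/D_{RE}+PA\leq J+O(\eta^{1/4}).
\]
\end{lemma}
\begin{proof}
The queue lengths at selection moments form a Markov chain. For small $\eta$ it can reach $0$ from every state, since $u(x)=x$ just above $\ell$. A bulk has mean duration $(k+E[G])/q$ and changes the queue by $(\lambda E[G]-\delta k)/q$ on average. For large $n$, either $G=0$, or $E[G]\leq c$ and $k$ is large. The mean change is then at most $-\delta/2$ times the mean duration. By Foster's criterion, a cycle between visits to $0$ has a finite mean length $\bar T$ in slots.

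By (\ref{eq:waste}), stopped at the end of the cycle, a cycle has on average $\delta\bar T/q$ wasted slots. We sum the expressions in Lemma~\ref{lem:drift} over a cycle, subtract $J$ per slot, and add $P/\lambda$ per bulk.

A waiting slot contributes $O(1)$, since $x\leq\ell$ and $f(x)=0$. During a retransmission, $X_t>b$ and $R_t=0$. By Lemma~\ref{lem:ver}, a retransmitted packet thus contributes $\mu/\lambda-\mu/q+O(\eta)=O(\eta)$.

In a coded bulk, the numbers of wasted slots at the ranks $k-i$, $1\leq i\leq k$, are independent and geometric, with means $1/(q(Q^i-1))$. Their sum $L$ has $E[L]\leq c/q$ and $E[L^2]=O(1)$. By (\ref{eq:tau}) and (\ref{eq:loc}), the useful slots contribute
\[
\frac kq\Big(g(x)-J+\frac{\eta(k-1)}2\Big)+O(\eta)E[\tau(1+Z+L)].
\]
Since $\eta N_t\leq X_t+x$, the wasted slots contribute at most
\[
\frac{c\lambda f(x)}{q\delta}+O(1)E[L(1+x+Z+L)].
\]
Now $\eta(k-1)\leq u(x)\leq\eta k$ and $c/(1-\lambda)\leq\theta$. The charge $P/\lambda$ is $O(1)$ for type 1. For type 2, where $u\geq\ell>0$, it is at most $(k/q)(\theta\nu/u(x)+O(\eta))$. The main terms therefore have a nonpositive sum, by Lemma~\ref{lem:ver}. By (\ref{eq:Z}), the bulk contributes at most
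\[
O\big(k(1+x)(\sqrt\eta+1/\sqrt k)\big).
\]

If $x\geq\sqrt\eta$, then $k\geq\eta^{-1/2}$ for small $\eta$, and this bound is $O(\eta^{1/4})k(1+x)$. Since $\eta N_t\geq x$ during the bulk, $k(1+x)/q$ is at most the mean of $\sum(1+\eta N_t)$ over its slots. If $x<\sqrt\eta$, then $k\leq\eta^{-1/2}$ and the bound is $O(\eta^{-1/4})$. By (\ref{eq:low}) and the renewal reward theorem, a cycle has on average $O(\sqrt\eta)\bar T$ such bulks.

Apply these estimates to the cycle truncated after a fixed number of selections, where all terms are integrable. Use $\Phi\geq0=\Phi(0)$, move the error terms containing $N_t$ to the left, and remove the truncation by monotone convergence. This gives
\begin{multline*}
(1-O(\eta^{1/4}))E\Big[\sum_{\rm cycle}\eta N_t\Big]+\frac P\lambda E[\mbox{bulks in a cycle}]\\
\leq(J+O(\eta^{1/4}))\bar T.
\end{multline*}
The renewal reward theorem completes the proof.
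\end{proof}

\subsection{The optimal tradeoff}
\begin{theorem}\label{th:main}
Fix $q\in(0,1)$ and a finite field, and put $\beta_0=(q-\lambda)/(qc)$. As $\lambda\uparrow q$, the least delay of a bulk protocol satisfies the following.
\begin{enumerate}
\item For fixed $\alpha\in(0,1)$, $D^*(\lambda,\alpha)/D_{RE}\to\Lambda_1(\alpha)$.
\item If $\beta=\beta(\lambda)\to0$ and $\liminf\beta/\beta_0\geq1$, then $D^*(\lambda,\beta)/D_{RE}\to\gamma^*$.
\item For fixed $\alpha\in(0,1)$, $D^*(\lambda,\alpha\beta_0)/D_{RE}\to\Lambda_2(\alpha)$.
\end{enumerate}
The limits are approached arbitrarily closely by the protocols of rules of type 1 in the first case, and of type 2 in the other two.
\end{theorem}
\begin{proof}
Fix a type $i$. For any protocol, put $\hat d=D/D_{RE}$, and put $\hat\alpha=A$ if $i=1$ and $\hat\alpha=A/\beta_0$ if $i=2$. Note that $\beta_0\sim\eta/\theta$. By Lemmas~\ref{lem:lower} and~\ref{lem:trunc}, every family of protocols with bounded $\hat\alpha$ satisfies
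\begin{equation}\label{eq:lag}
\liminf_{\lambda\uparrow q}\,(\hat d+m\hat\alpha)\geq J
\end{equation}
for every rule of type $i$. (For $i=2$, the extra term $\mu A$ tends to $0$.) If $\hat\alpha\leq\alpha$, a rule of level $\alpha$ gives $\liminf\hat d\geq J-m\alpha=\Lambda_i(\alpha)$.

Now consider the protocol of a rule with quantities $J,m,\alpha,d$. By Lemma~\ref{lem:upper}, $(\hat d,\hat\alpha)$ is bounded, and each limit point $(d_\infty,\alpha_\infty)$ has $d_\infty+m\alpha_\infty\leq J$. By (\ref{eq:lag}), $d_\infty+\bar m\alpha_\infty\geq\bar J$ for every rule of the same type. Hence
\[
(\bar m-m)\alpha_\infty\geq\bar J-J.
\]
Let $\bar m\to m$ from both sides. Lemma~\ref{lem:dual} gives $\alpha_\infty=\alpha$, and then $d_\infty=d$.

So a rule of level slightly below $\alpha$ meets the constraint $\hat\alpha\leq\alpha$ for $\lambda$ near $q$. Since $\Lambda_i$ is continuous, parts 1 and 3 follow.

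In part 2, for every $\alpha\in(0,1)$ we eventually have $(1-\alpha)\beta_0\leq\beta\leq\alpha$. All limit points therefore lie between $\Lambda_1(\alpha)$ and $\Lambda_2(1-\alpha)$. Both tend to $\gamma^*$ as $\alpha\to0$.
\end{proof}

\begin{corollary}\label{co:bounds}
The least heavy-traffic delay ratio of bulk protocols with $A\to0$ is $\gamma^*$. It satisfies
\[
\max\Big\{\frac{3\theta}2,\ \sqrt{2\theta}\,\frac{\Gamma(\theta+\frac32)}{\Gamma(\theta+1)}\Big\}\leq\gamma^*-1\leq\frac{1+3\theta}2,
\]
and $\gamma^*-1\sim\sqrt{\pi\theta/2}$ as $\theta\to0$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:main}, and the upper bound from Lemma~\ref{lem:one}. Consider the rule with $\ell=0$, $b=\infty$ and $u=\min\{x,\sqrt{2\theta w_*}\}$. It has $p(0+)=0$. Taking $\varphi=w_*$, $\varphi=x$ and $\varphi=1$ in (\ref{eq:parts}) gives
\begin{gather*}
\gamma^*=E[X+U/2],\qquad E[X]=1+\theta E[X/U],\\
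\theta E[1/U]=1.
\end{gather*}
Thus $\gamma^*-1=E[\theta X/U+U/2]$. This is at least $3\theta/2$, since $X\geq U$ and $E[U]\geq\theta$. It is also at least $\sqrt{2\theta}\,E[\sqrt X]$. As $p(x)/(x^\theta e^{-x})$ is nondecreasing, $X$ stochastically dominates a gamma variable of shape $1+\theta$ and scale $1$. This gives the second lower bound.

For the asymptotics, put $r=\gamma^*/(1+\theta)\leq\frac32$. Since $x\leq w_*(x)\leq rx$,
\[
\gamma^*-1\leq E[h(X,rX)]\leq3\theta+\sqrt{2\theta r}\,E[\sqrt X].
\]
As $1\leq E[X]\leq\gamma^*$, it follows that $\gamma^*$, $r$ and $E[X]$ tend to $1$ when $\theta\to0$. Couple $X$ with a unit exponential variable $X_0\leq X$. Then $E[\sqrt X-\sqrt{X_0}]\leq\sqrt{E[X]-1}\to0$. So $E[\sqrt X]\to\sqrt\pi/2$, and the two bounds agree asymptotically.
\end{proof}

\subsection{Numerical values}
Table~\ref{tab:g} evaluates the bounds of Corollary~\ref{co:bounds}, rounded outwards, for fields and channels considered in \cite{RBY}.

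\begin{table}[htbp]
\caption{Least heavy-traffic delay ratio when $A\to0$.}\label{tab:g}
\centering
\begin{tabular}{cccc}
\hline
$Q$ & $q$ & $\theta$ & interval containing $\gamma^*$\\
\hline
2 & 0.5 & 3.213 & $[6.05,\ 6.33]$\\
2 & 0.9 & 16.07 & $[25.10,\ 25.61]$\\
16 & 0.5 & 0.1417 & $[1.51,\ 1.72]$\\
16 & 0.9 & 0.7085 & $[2.44,\ 2.57]$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Observations}
\begin{itemize}
\item The simulations in \cite{RBY} show $\F_{16}$ performing close to an infinite field for $K=4$. This does not extend to heavy traffic. For $q=0.9$ and $A\to0$, every bulk protocol over $\F_{16}$ has asymptotically at least $2.44$ times the delay of retransmission.
\item For fixed $q$, the loss per bulk is about $1/Q$ receptions, but the excess delay ratio is about $\sqrt{\pi/(2Q(1-q))}$ for large $Q$.
\item With a fixed budget $\beta$, the asymptotically optimal rules code when the queue is short and retransmit when it is long.
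\item With a vanishing budget, they wait up to a threshold and take the whole queue just above it. For long queues, the bulk size grows as the square root of the queue length.
\end{itemize}

\section{Consequences/Implications}\label{sec:sum}
The limit $D/D_{RE}\to1$ of \cite{RBY} requires a field that is infinite or grows with the load. Over a fixed finite field, a bulk protocol that saves a fraction $1-\beta$ of the acknowledgements has a heavy-traffic delay ratio of at least $1+\theta(1-\beta)$. The cost of further savings is bounded, however. At the ratio $\gamma^*$, the number of acknowledgements per packet can be reduced to about $(q-\lambda)/(qc)$, and to no smaller constant multiple of this. Uniformly random coefficients suffice in all three regimes.

Our results are limits for fixed $Q$ and $q<1$, and they do not say how close to capacity the load must be. They concern the sender's delay, and protocols that code one bulk at a time with no feedback inside a bulk. Natural extensions would allow
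\begin{itemize}
\item a positive round trip time, so that single packets also incur a loss,
\item overlapping bulks, or acknowledgements that describe the receiver's span,
\item a field size that grows with the load, at a cost in coefficient overhead.
\end{itemize}

\end{document}
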